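# Lossless Recovery of Tall Low-Rank Matrices From Gaussian Measurements: The Critical Rank of Single and Double Nonconvex Relaxations

Claude

*Autonomous unpublished manuscript*

***Abstract*— An $n_1\times n_2$ matrix of rank $r$ has $m_0=r(n_1+n_2-r)$ degrees of freedom. This paper asks whether a rank relaxation can be *lossless*, that is, whether its global minimizer can recover the matrix from exactly $m_0$ measurements. The question arises from double nonconvex nonsmooth rank (DNNR) minimization, which composes $t^p$ with itself and so lowers the Schatten exponent $q$ from $p$ to $p^2$. We treat noiseless Gaussian measurements of a tall matrix (for example, $n_2\le n_1^{0.99}$) with fixed nonzero singular values, with probability tending to one as $n_1\to\infty$. No exponent $q>2/3$ is lossless. For $q<2/3$, put $k=2/q$ and $K=(k-1)^{k-1}(k-2)^{k-2}/(k-3)^{k-3}$. The relaxation is lossless for every spectrum of rank at most $K-2(k-2)$. For equal singular values and rank above $K$, it needs a constant fraction of extra measurements. Thus the second nonconvex layer raises the critical rank from at most 4 to at least 426 when $p=2/3$, and from at most 108 to over 12 million when $p=1/2$.**

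***Index Terms*— Degrees of freedom, double nonconvex nonsmooth rank (DNNR) minimization, Gaussian measurements, low-rank matrix recovery, Schatten quasi-norm.**

## I. Introduction

LOW-RANK matrix recovery is usually carried out by minimizing a surrogate of the rank, and one price of the surrogate is the number of measurements it needs. Rank minimization itself recovers a fixed matrix from $m_0+1$ generic measurements [2], [3]. The nuclear norm needs at most about $3m_0$ Gaussian measurements [4]. Its phase transition is sharp, and at low rank it lies a constant factor above $m_0$ [5].

Nonconvex surrogates are meant to reduce this price. The Schatten-$q$ penalty has null space and restricted isometry guarantees [6]–[8], which hold for all rank-$r$ matrices at once and require a constant multiple of $m_0$. Reweighted algorithms have been observed numerically to succeed close to $m_0$ [9]. For sparse vectors, Stojnic [10] bounded the $l_q$ thresholds by Gaussian comparison, and Zheng *et al.* [11] predicted, partly by the replica method, one noiseless threshold for all $q<1$.

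Zhang *et al.* [1] proposed applying a concave function twice to each singular value. Their DNNR model uses $t^{1/2}$ or $t^{2/3}$ in both layers, and it was more accurate than the single layer in their experiments. Their theory concerns convergence of the algorithm and does not measure what the second layer gains.

We measure this gain by the range of ranks on which the relaxation costs no measurement at all. We know of no published result that gives recovery by a continuous rank surrogate from $m_0$ measurements, which is one fewer than [2] and [3] require for the rank. For Gaussian measurements of tall matrices with a fixed spectrum, this paper makes two contributions.

1) We prove that for $q<2/3$ and ranks up to an explicit bound, the phase transition has zero width. The probability of recovery is zero at $m_0-1$ measurements and tends to one at $m_0$.

2) We prove that the exponent $2/3$ is sharp and that the rank bound, which grows like $(2/q)^{2/q}$, is sharp up to an additive $4/q$. We also show that fixed positive weights cannot replace the second layer when $2/3<p<\sqrt{2/3}$.

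### A. Outlines

Section II gives the tools and the model. Section III states and proves the results. Section IV compares single and double relaxations, and Section V concludes. Two technical lemmas are proved in the *supplementary materials* at the end.

### B. Notations

The singular values of $Y$ are $\sigma_1(Y)\ge\sigma_2(Y)\ge\cdots$. Its operator, Frobenius and nuclear norms are $\|Y\|$, $\|Y\|_F$ and $\|Y\|_*$. The letter $G$ denotes a matrix of independent standard normal entries, and $w(\mathcal K)=\mathbb E\sup_{H\in\mathcal K}\langle G,H\rangle$ is the Gaussian width. The abbreviation w.h.p. means with probability tending to one. Constants $C,C_1,c_1,c_2$ are positive and independent of the matrix size.

## II. Problem Formulation

This section recalls four Gaussian estimates and then defines lossless recovery.

### A. Research Preliminaries

Let $\mathcal A$ be a linear map into $\mathbb R^m$ with independent standard normal coefficients.

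**G1** ([12], [13]). If $G$ is $a\times b$, then $\mathbb E\|GD\|\le\|D\|_F+\sqrt a\|D\|$ for every fixed $D$, and $\mathbb E\sigma_{\min}(G)\ge|\sqrt a-\sqrt b|$. If $a=b=m$, then w.h.p. all singular values of $G/\sqrt m$ lie in $[1/(m\log m),3]$.

**G2** (Gordon's escape theorem [14]). If $\Omega$ lies in the unit sphere and $\sqrt m-w(\Omega)\to\infty$, then w.h.p. $\ker\mathcal A$ misses $\Omega$.

**G3.** If $\mathcal K$ is compact, convex and contained in the centered ball of radius $D$, and $w(\mathcal K)/D-\sqrt m\to\infty$, then w.h.p. $\ker\mathcal A$ meets $\mathcal K$.

This is the usual convex converse of G2 (cf. [15]). Gordon's min–max inequality [12], applied to $\langle u,\mathcal AH\rangle$ and $\langle G,H\rangle+D\langle h,u\rangle$ with $h$ standard normal, gives
$$\mathbb E\min_{\|u\|=1}\max_{H\in\mathcal K}\langle u,\mathcal AH\rangle\ge w(\mathcal K)-D\sqrt m .$$
The min–max is $D$-Lipschitz in $\mathcal A$, so it is positive w.h.p. Then no hyperplane separates $0$ from $\mathcal A\mathcal K$.

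**G4.** Let $\Gamma$ be a standard Gaussian trilinear form, and let $\mathcal K_i$ lie in the centered ball of radius $R_i$. Then
$$\mathbb E\sup_{\mathcal K_1\times\mathcal K_2\times\mathcal K_3}\Gamma\le\sqrt3\sum_{i=1}^3w(\mathcal K_i)\prod_{j\ne i}R_j .$$
This follows from the Sudakov–Fernique inequality [12] by telescoping the difference of two product tensors.

### B. Lossless DNNR Minimization Problem

We study the noiseless problem
$$\min_Y F(Y)\quad\text{subject to}\quad\mathcal A(Y)=\mathcal A(X).\tag{1}$$
The DNNR penalty of [1] is $\sum_i\rho(\rho(\sigma_i(Y)))$. For $\rho(t)=t^p$, it equals
$$F_q(Y)=\sum_i\sigma_i(Y)^q$$
with $q=p^2$, whereas the single layer has $q=p$. The following assumptions hold throughout.

**A1:** The rank $r\ge1$ and the nonzero singular values $x_1\ge\cdots\ge x_r$ of $X\in\mathbb R^{n_1\times n_2}$ are fixed.

**A2:** $n_2>r$, $n_1\to\infty$, and $\nu=n_2/n_1$ tends to zero faster than every power of $1/\log n_1$.

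**A3:** $\mathcal A$ has independent standard normal coefficients and is independent of $X$.

We call $F$ *lossless* for the spectrum $x$ if, with $m=m_0$, w.h.p. $X$ is the unique minimizer of (1).

*Remark 1:* By rotation invariance, we may take $X$ to have upper left block $\Sigma=\mathrm{Diag}(x)$ and zeros elsewhere. Recovery is preserved when measurements are added. Also, $rn_1\le m_0\le(1+\nu)rn_1$.

## III. Recovery Analysis

This section first states the results. It then excludes competitors far from $X$ by G2, excludes those near $X$ by a separate argument, and finally proves the converse.

### A. Main Results

For $0<q\le2/3$, put
$$k=\frac2q,\qquad K=\frac{(k-1)^{k-1}(k-2)^{k-2}}{(k-3)^{k-3}},\tag{2}$$
with $0^0=1$. Note that $K\ge(k-1)^{k-1}(k-2)\ge4(k-2)$.

***Theorem 1:*** Assume A1–A3, $0<q<2/3$ and $r\le K-2(k-2)$. Then $F_q$ is lossless for every spectrum of rank $r$. If $m<m_0$, then almost surely $X$ does not minimize (1) with $F=F_q$.

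***Theorem 2:*** Assume A1–A3 and one of the following.

1) $F=F_q$ with $0<q\le2/3$, $r>K$ and $x_1=\cdots=x_r$.

2) $F(Y)=\sum_iw_if(\sigma_i(Y))$ with fixed finite weights $w_i\ge0$ and $w_r>0$. Here $f$ is nondecreasing, $f(0)=0$, $f'(x_r)>0$, and $f(t)=o(t^{2/3})$ as $t\downarrow0$.

Then there is $\varepsilon>0$ such that, for $m\le(1+\varepsilon)m_0$, w.h.p. $X$ does not minimize (1).

### B. Reduction to Singular Values

Set $x_i=0$ for $i>r$. For a nonnegative vector $y$ and a scale $\sigma>0$, define $z_i=(x_i^2+\sigma^2)^{1/2}$ and
$$\mathcal E=\sum_{i\le r}\frac{(z_i-y_i)^2}{\sigma^2},\qquad\mathcal G=\sum_{i>r}\Big(\frac{2y_i}{\sigma}-\frac{y_i^2}{\sigma^2}\Big).$$
Expanding the squares gives
$$\sum_i(2y_iz_i-y_i^2-x_i^2)=\sigma^2(r-\mathcal E+\mathcal G).\tag{3}$$

***Lemma 1:*** Let $y$ be the singular value vector of $Y$, and let $Y_\perp$ consist of the last $n_1-r$ rows of $Y$. For every $\sigma>0$,
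$$2\sigma\|Y_\perp\|_*-\|Y-X\|_F^2\le\sigma^2(r-\mathcal E+\mathcal G).\tag{4}$$

*Proof:* Choose $O$ with $\|O\|\le1$ and $\langle O,Y_\perp\rangle=\|Y_\perp\|_*$. Let $Z$ be $X$ with its last $n_1-r$ rows replaced by $\sigma O$. Then $Z^TZ\preceq X^TX+\sigma^2I$, so $\sigma_i(Z)\le z_i$. Von Neumann's trace inequality gives $\langle X,Y\rangle+\sigma\|Y_\perp\|_*\le\sum_iy_iz_i$. Now use (3). ∎

It remains to compare $\mathcal G$ with $\mathcal E$. Put
$$\beta=\frac{k-1}{k-2},\qquad c=\frac{\beta^{q-1}}{k-1},\qquad g(s)=\max(2s-s^2,0).$$
Differentiation in one variable gives, for $b,d>0$,
$$\max_{t>0}\tfrac1k\,t^{q-2}(2td-b)=c\,d^{2-q}b^{q-1},\quad\text{attained at }t=\beta b/d,\tag{5}$$
$$\mu:=\max_{s>0}\frac{g(s)}{s^q}=kc,\qquad\sup_{s>0}\frac{g(s)^{k-1}}{s^2}=\frac1{c^kK}.\tag{6}$$
The extremal points in (6) are $s=1/\beta$ and $s=(k-3)/(k-2)$, the latter as a limit when $k=3$. Since $g\le1$, (6) implies $(c\mu)^k\le1/K$.

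***Lemma 2:*** Let $k>3$ and $\omega=(1-2/K)^{2-k}$. For all $\xi,y\ge0$ and $\lambda\ge(k-1)/(k\mu)$,
$$\xi^q-y^q\le\lambda\big(\sqrt{\xi^2+1}-y\big)^2+\frac{\omega c^k}{k}\Big(\frac{k-1}{k\lambda}\Big)^{k-1}.$$

The proof is in the *supplementary materials*.

***Lemma 3:*** Let $k>3$ and $r\le K-2(k-2)$. There is $\theta\in(0,1)$ such that $\mathcal G\le\theta\mathcal E$ whenever $\sigma>0$ and $\sum_iy_i^q\le\sum_ix_i^q$.

*Proof:* Rescale $x$ and $y$ so that $\sigma=1$, and assume $\mathcal G>0$. Put $S=\sum_{i>r}y_i^q$. By (6) and the subadditivity of $t^{1-1/k}$,
$$\mathcal G\le\mu S,\qquad\mathcal G^{k-1}\le S^k/(c^kK).$$
Since $S\le\sum_{i\le r}(x_i^q-y_i^q)$, Lemma 2 gives
$$S\le\lambda\mathcal E+\frac{r\omega c^k}{k}\Big(\frac{k-1}{k\lambda}\Big)^{k-1}.\tag{7}$$
The value $\lambda=(k-1)S/(k\mathcal G)$ is admissible, and it yields
$$k\le(k-1)\mathcal E/\mathcal G+r\omega/K.$$
Bernoulli's inequality gives $K/\omega>K-2(k-2)\ge r$. Hence $\theta=(k-1)/(k-r\omega/K)<1$ has the required property. ∎

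### C. Exclusion of Distant Competitors

A *competitor* is a matrix $Y\ne X$ with $F_q(Y)\le F_q(X)$. It is *feasible* if $\mathcal A(Y)=\mathcal A(X)$.

***Proposition 1:*** Under the hypotheses of Theorem 1, let $m=m_0$ and $D_0=(\log m)^{-A}$ for any fixed $A>0$. Then w.h.p. no feasible competitor has $\|Y-X\|_F\ge D_0$.

*Proof:* Let $Y$ be a competitor, $D=\|Y-X\|_F$ and $\sigma=D/\sqrt r$. The distance $D$ is bounded, because $\|Y\|_F\le F_q(X)^{1/q}$. Some $i\le r$ has $y_i\le x_i$, so
$$\mathcal E\ge\frac{(z_i-x_i)^2}{\sigma^2}=\frac{\sigma^2}{(z_i+x_i)^2}\ge\frac{D^2}{C}.$$
Lemmas 1 and 3 now give $\|Y_\perp\|_*\le\sqrt r\,D(1-c_1D^2)$.

Let $\Omega$ be the set of directions $(Y-X)/D$ of competitors with $D\ge D_0$. Bound the contribution of the first $r$ rows by the Frobenius norm, and that of the others by the duality of $\|\cdot\|$ and $\|\cdot\|_*$. This gives
$$w(\Omega)\le\sqrt{rn_2}+(\sqrt{n_1}+\sqrt{n_2})\sqrt r\,(1-c_1D_0^2).$$
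By A2, $\sqrt m-w(\Omega)\ge\sqrt{rn_1}\,(c_1D_0^2-2\sqrt\nu)\to\infty$, and G2 applies. ∎

### D. Exclusion of Nearby Competitors

The margin in Proposition 1 vanishes as $D\to0$. Moreover, at $m=m_0$ the measurement map on the tangent space is square and badly conditioned, so a local isometry argument is unavailable. Instead, we show that a competitor must change the upper left block by more than the measurements allow. Write
$$Y=\begin{pmatrix}\Sigma+\Delta&B_2\\B_1&W\end{pmatrix},\qquad v=(\Delta,B_1,B_2)\in\mathbb R^{m_0},\qquad\delta=\|\Delta\|_F .$$

***Lemma 4:*** Let $q<2/3$ and $\gamma=\min(1/q-3/2,\,1/2)$. Every competitor within a sufficiently small constant distance of $X$ satisfies $\delta>0$ and
$$\|v\|\le C_1\sqrt\delta,\qquad\|W-B_1\Sigma^{-1}B_2\|_*\le C_1\delta^{3/2+\gamma}.\tag{8}$$

*Proof:* Put $P=\Sigma+\Delta$. The ordered eigenvalues of $P^TP+B_1^TB_1$ dominate those of $P^TP$, with total increase $\|B_1\|_F^2$. They are at most the corresponding $\sigma_i(Y)^2$. The same holds for $PP^T+B_2B_2^T$. Therefore,
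$$\sum_{i\le r}\sigma_i(Y)^q\ge F_q(X)-C\delta+c_2\big(\|B_1\|_F^2+\|B_2\|_F^2\big).$$

Let $W'=W-B_1P^{-1}B_2$. Block elimination turns $Y$ into $\mathrm{Diag}(P,W')$ using two factors of norm at most 2, and $\|W'\|\le\sigma_r(P)$. Hence $\sigma_{r+j}(Y)\ge\sigma_j(W')/4$.

The inequality $F_q(Y)\le F_q(X)$ now forces
$$\|B_1\|_F^2+\|B_2\|_F^2+F_q(W')\le C\delta .$$
In particular, $\delta=0$ would give $Y=X$. Finally, $\|W'\|_*\le F_q(W')^{1/q}\le C\delta^{1/q}$ and $\|B_1(P^{-1}-\Sigma^{-1})B_2\|_*\le C\delta^2$. ∎

For $m=m_0$, split the measurements as
$$m^{-1/2}\mathcal A(Y-X)=Tv+\mathcal B(W).$$
The $m\times m$ matrix $T$ and the map $\mathcal B$ are independent, with $N(0,1/m)$ coefficients. For $\eta>0$, define
$$M_\eta=(T^TT+\eta^2I)^{1/2},\qquad N_\eta=(TT^T+\eta^2I)^{1/2},\qquad|v|_\eta=\|M_\eta^{1/2}v\|.$$
The scalar inequality $\sqrt{s^2+\eta^2}\le\eta+s^2/\sqrt{s^2+\eta^2}$ gives
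$$|v|_\eta\le\sqrt\eta\,\|v\|+\|N_\eta^{-1/2}Tv\|.\tag{9}$$

***Lemma 5:*** There is a fixed power $L$ of $\log m$ such that w.h.p. $\|T\|\le3$ and the following hold for all $\eta\in\{1,\frac12,\frac14,\dots\}$, all $v=(\Delta,B_1,B_2)$ and all $W$:
$$\|\Delta\|_F\le L|v|_\eta,\qquad\|\mathcal B(W)\|\le L\|W\|_*,\tag{10}$$
$$\|N_\eta^{-1/2}\mathcal B(B_1\Sigma^{-1}B_2)\|\le L\,\frac{\sqrt\nu+\sqrt\eta}{\eta}\,|v|_\eta^2.\tag{11}$$

The proof is in the *supplementary materials*. We now lower $\eta$ step by step, a device borrowed from proofs of local laws for random matrices (see [16]).

***Proposition 2:*** Let $q<2/3$ and $m=m_0$. For every fixed rank, w.h.p. no feasible competitor has $\|Y-X\|_F\le L^{-6/\gamma}$.

*Proof:* Work on the event of Lemma 5 with $m$ large, and suppose that such a $Y$ exists. Then $Tv=-\mathcal B(W)$, and (8)–(11) give
$$|v|_\eta\le C_1\sqrt{\eta\delta}+\frac{C_1L\delta^{3/2+\gamma}}{\sqrt\eta}+L\,\frac{\sqrt\nu+\sqrt\eta}{\eta}\,|v|_\eta^2.\tag{12}$$
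We claim that $|v|_\eta\le3C_1\sqrt{\eta\delta}$ for every dyadic $\eta\in[\delta/L^4,1]$. For $\eta=1$, this follows from $|v|_1\le2\|v\|$.

If the claim holds for $2\eta$, then $|v|_\eta^2\le|v|_{2\eta}^2\le18C_1^2\eta\delta$. The ratios of the second and third terms of (12) to the first are then at most
$$L^5\delta^\gamma\qquad\text{and}\qquad18C_1\big(L^3\sqrt\nu+L\sqrt\delta\big),$$
respectively. Both are below one, by A2 and $\delta\le L^{-6/\gamma}$. This proves the claim.

The smallest admissible $\eta$ is at most $2\delta/L^4$. For this value, (10) gives
$$\delta\le L|v|_\eta\le3\sqrt2\,C_1\delta/L<\delta,$$
which is a contradiction. ∎

*Proof of Theorem 1:* Propositions 1 and 2, with $D_0=L^{-6/\gamma}$, exclude all feasible competitors when $m=m_0$.

Now let $m<m_0$. Almost surely, $\mathcal A$ is surjective on the tangent space at $X$ of the rank-$r$ manifold. The feasible rank-$r$ matrices near $X$ therefore form a manifold whose tangent space is a uniformly random subspace of dimension $m_0-m$. On the rank-$r$ manifold, $F_q$ is smooth with nonzero gradient. This gradient is almost surely not orthogonal to the random subspace, so $F_q$ decreases along a feasible curve. ∎

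### E. Converse Analysis

***Proposition 3:*** Let $F$ be a nondecreasing function of the singular values. Suppose that a fixed nonnegative $y\in\mathbb R^{r+1}$ and $\sigma>0$ satisfy $F(\mathrm{Diag}(y))<F(X)$ and $\mathcal G>\mathcal E$, with matrices padded by zeros. Then the conclusion of Theorem 2 holds.

*Proof:* Put $a=r-\mathcal E+\mathcal G>r$, $h_i=y_ix_i/z_i$ and $t_i=y_i\sigma/z_i$. Consider the matrices $Y$ whose first $r$ rows are $[\mathrm{Diag}(h_1,\dots,h_r),0]$ and whose other rows are $[O\,\mathrm{Diag}(t),0]$, where $O\in\mathbb R^{(n_1-r)\times(r+1)}$ and $\|O\|\le1$. Each has $Y^TY\preceq\mathrm{Diag}(y)^2$, and hence $F(Y)<F(X)$.

The differences $Y-X$ form a compact convex set $\mathcal K$ in the ball of radius $D=(\|h-x\|^2+\|t\|^2)^{1/2}$. By (3),
$$2\sigma\sum_it_i=D^2+\sigma^2a\ge2\sigma\sqrt a\,D .$$
By G1,
$$w(\mathcal K)=\mathbb E\|G\,\mathrm{Diag}(t)\|_*\ge\big(\sqrt{n_1-r}-\sqrt{r+1}\big)\sqrt a\,D.$$
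Thus G3 applies whenever $(1+\varepsilon)r<a$. ∎

*Proof of Theorem 2:* In case 1), (6) and $r>K$ provide $s>0$ with $rc^kg(s)^{k-1}>s^2$. Choose $d>0$ with $rd^2$ slightly below $g(s)$, so that $rc\,d^{2-q}>s^q$. Problem (1) is scale invariant, so we may assume $x_i=\xi:=\beta/d$.

Take $\sigma=1$, $y_i=\sqrt{\xi^2+1}-d>0$ for $i\le r$, and $y_{r+1}=s$. Then $\mathcal E=rd^2<g(s)=\mathcal G$. Concavity and (5) give
$$\xi^q-y_1^q\ge q\xi^{q-1}\Big(d-\frac1{2\xi}\Big)=c\,d^{2-q}.$$
Hence $F_q(\mathrm{Diag}(y))<F_q(X)$, and Proposition 3 applies.

In case 2), take $y=(x_1,\dots,x_{r-1},x_r-\sigma^2,\Lambda\sigma^3)$ and let $\sigma\downarrow0$. Then $\mathcal E\le C\sigma^2$ with $C$ independent of $\Lambda$, and $\mathcal G=2\Lambda\sigma^2-\Lambda^2\sigma^4$. With $\Lambda=C$, we get $\mathcal G>\mathcal E$ for small $\sigma$. Also,
$$F(\mathrm{Diag}(y))-F(X)=-w_rf'(x_r)\sigma^2+o(\sigma^2)<0.$$
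Proposition 3 applies again. ∎

## IV. Comparisons

This section evaluates the theorems for particular penalties. All figures are proved bounds under A1–A3, and no simulation is involved.

### A. Single and Double Relaxations

Define the *critical rank* $R(q)$ as the largest integer such that $F_q$ is lossless for all spectra of rank at most $R(q)$. The theorems give $R(q)=0$ for $q>2/3$, $R(2/3)\le4$, and
$$\lfloor K-2(k-2)\rfloor\le R(q)\le K\qquad(q<2/3).$$
Since $K\sim k^k$, the second layer changes the critical rank from about $(2/p)^{2/p}$ to about $(2/p^2)^{2/p^2}$ as $p\to0$. Table I includes the two exponents used in [1].

TABLE I. CRITICAL RANKS FOR $\rho(t)=t^p$

| $p$ | Single layer, $R(p)$ | DNNR, $R(p^2)$ |
|---|---|---|
| 3/4 | 0 | 27 to 30 |
| 2/3 | at most 4 | 426 to 431 |
| 1/2 | 104 to 108 | 12 295 419 to 12 295 431 |

*Remark 2:* For $q<2/3$, the loss above the critical rank is small. Take $\lambda=1/\mu$ in (7), which holds for every $r$. Since $\omega\le2$ and $(1-1/k)^{k-1}\le4/9$, we get $\mathcal G-\mathcal E\le8r/(9kK)$. Optimizing $\sigma$ in (4) gives $\|Y_\perp\|_*^2\le r\big(1+8/(9kK)\big)\|Y-X\|_F^2$ for all competitors. By the width estimate in Proposition 1, $m\ge(1+1/(kK))m_0$ suffices w.h.p. at every fixed rank.

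### B. Weighted and Logarithmic Relaxations

The algorithm of [1] replaces the outer layer by weights, giving the penalty $\sum_iw_i\sigma_i(Y)^p$. For $2/3<p<\sqrt{2/3}$, Theorem 1 shows that DNNR is lossless at ranks one and two at least. By Theorem 2, no fixed positive finite weights make the weighted penalty lossless for any spectrum.

Theorem 2 also covers $\rho(t)=\log(1+t/t_0)$ composed with itself any fixed number of times, since these compositions have finite slope at zero and positive slope elsewhere. They are never lossless.

## V. Conclusion

For Gaussian measurements of a tall matrix with a fixed spectrum, a Schatten relaxation with exponent below $2/3$ needs exactly as many measurements as the matrix has degrees of freedom, up to a critical rank of about $K$. The second layer of DNNR enlarges this rank by orders of magnitude for the exponents of [1].

The results are asymptotic, and they concern global minimizers with noiseless data. They do not show that a particular algorithm finds the minimizer. Square matrices, entrywise sampling, the ranks between $K-2(k-2)$ and $K$, and the case $q=2/3$ with $r\le4$ are not settled here.

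## Supplementary Materials

### A. Proof of Lemma 2

Write $z=\sqrt{\xi^2+1}$, $d=z-y$ and $\phi=\xi^q-y^q-\lambda d^2$. We may assume $\sup\phi>0$. We use two elementary facts.

First, $\mu^k=k^k(k-2)^{k-2}/(k-1)^{2k-2}$ has logarithmic derivative $\log\big(k(k-2)/(k-1)^2\big)<0$ in $k$. Hence $\mu^k\le27/16$. Second, the inequality $\sinh(as)\ge a\sinh s$ gives
$$1-t^a\ge a\,t^{(a-1)/2}(1-t)\qquad(a\ge1,\ 0<t<1).\tag{13}$$

*1) The maximum is interior.* Where $\phi>0$, we have $\xi>y$ and $\xi^q-y^q\le\min(d^q,qy^{q-1}d)$. Thus $d$ and $y$ are bounded on each set $\{\phi\ge\epsilon\}$ with $\epsilon>0$, and the maximum is attained. It is not attained at $y=0$, because $\mu^k\le k-1$ gives
$$\max_\xi\frac{\xi^q}{1+\xi^2}=\frac{k-1}{k}(k-1)^{-1/k}\le\lambda .$$
At the maximizer, therefore,
$$\xi^{q-2}z=y^{q-1}=k\lambda d.\tag{14}$$
Put $u=\xi^2/z^2\in(0,1)$. Then $z^2=1/(1-u)$, $y=zu^\beta$, $d=z(1-u^\beta)$, and $(y/\xi)^q=t:=u^{1/(k-2)}$.

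*2) A first bound on $u$.* By (14), $\lambda d^2=y^{q-1}d/k$. The condition $\phi>0$ thus reads $ku(1-t)>1-t^{k-1}$. By (13), the right side is at least $(k-1)\sqrt u\,(1-t)$. Hence $u>u_0:=(1-1/k)^2$.

*3) The distance $d$ is small.* By (14), (13) and $k(\beta-1)\le3$,
$$\Big(\frac{\mu}{k-1}\Big)^k\ge(k\lambda)^{-k}=y^{k-2}d^k=\frac{u^{k-1}(1-u^\beta)^k}{(1-u)^{k-1}}\ge\beta^k\psi(u),$$
where $\psi(u)=u^{k+1/2}(1-u)$. So $\psi(u)\le\tau:=\big(\mu/(\beta(k-1))\big)^k$. Since $\beta(k-1)\ge4$, we have $k\tau\le\frac{27}{16}k4^{-k}<0.08$. On the other hand,
$$\psi(u_0)\ge\Big(\frac23\Big)^7\frac5{3k}>\frac{0.09}k>\tau,\qquad\psi(1-2\tau)\ge2\tau\big(1-(2k+1)\tau\big)>\tau .$$
The function $\psi$ is log-concave, so it exceeds $\tau$ on $[u_0,1-2\tau]$. Therefore $1-u<2\tau$, and
$$d^2=\frac{(1-u^\beta)^2}{1-u}\le\beta^2(1-u)<2\beta^2\tau=2(c\mu)^k\le\frac2K .$$

*4) The value of the maximum.* Concavity of $t^{1/k}$, the identity $\xi^2-y^2=2yd-(1-d^2)$, and (5) give
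$$\xi^q-y^q\le\tfrac1k\,y^{q-2}\big(2yd-(1-d^2)\big)\le c\,d^{2-q}(1-d^2)^{q-1}\le\omega^{1/k}c\,d^{2-q}.$$
The maximum of $\omega^{1/k}c\,d^{2-q}-\lambda d^2$ over $d\ge0$ is the constant in the lemma. ∎

### B. Proof of Lemma 5

*1) A trace estimate.* For $s>0$, put $Q=(T^TT+s^2I)^{-1}$ and $U=s^2\,\mathrm{tr}\,Q\le m$. Gaussian integration by parts, together with $\|TQ\|_F^2\le\mathrm{tr}\,Q$, gives
$$m\ge\mathbb E\langle T,TQ\rangle=\frac1m\,\mathbb E\big[U\,\mathrm{tr}\,Q-\|TQ\|_F^2\big]\ge\frac{\mathbb E[U^2-U]}{ms^2}.$$
By Jensen's inequality, $\mathbb EU\le1+ms$. Also, $(t^2+\eta^2)^{-1/2}\le\sqrt2\int_\eta^\infty(t^2+s^2)^{-1}ds$. Hence, for $\eta\ge1/m$,
$$\mathbb E\,\mathrm{tr}\,M_\eta^{-1}\le\sqrt2\int_{1/m}^\infty\min\Big(\frac{2m}s,\frac m{s^2}\Big)ds\le Cm\log m.\tag{15}$$

*2) Coordinate projections.* Let $\Pi_0$ and $\Pi_2$ extract $\Delta$ and $B_2$ from $v$. Their ranks are $r^2$ and $\ell=r(n_2-r)\le\nu m$. By rotation invariance, $\mathbb EM_\eta^{-1}$ is a multiple of the identity. For $\eta\ge1/m$, (15) therefore gives
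$$\mathbb E\|\Pi_0M_\eta^{-1/2}\|_F^2\le C\log m,\qquad\mathbb E\|\Pi_2M_\eta^{-1/2}\|_F^2\le C\nu m\log m .$$

Condition on the diagonal matrix $D$ of eigenvalues of $M_\eta^{-1/2}$. Then $\|\Pi_2M_\eta^{-1/2}\|$ has the law of $\|VD\|$, where $V$ is a uniformly random $\ell\times m$ matrix with orthonormal rows. A Gaussian matrix factors as $G=(GG^T)^{1/2}V$ with independent factors. So G1 gives $(\sqrt m-\sqrt\ell)\,\mathbb E\|VD\|\le\|D\|_F+\sqrt\ell\,\|D\|$, and
$$\mathbb E\|\Pi_2M_\eta^{-1/2}\|\le C\big(\sqrt{\log m}+\sqrt{\nu/\eta}\big).$$

Write $\prec$ for an inequality up to a fixed power of $\log m$. Apply Markov's inequality with the factor $\log^2m$ at each of the $O(\log m)$ dyadic values $\eta\in[1/m,1]$. W.h.p., for all of them,
$$\mathrm{tr}\,M_\eta^{-1}=\mathrm{tr}\,N_\eta^{-1}\prec m,\qquad\|\Pi_0M_\eta^{-1/2}\|\prec1,$$
$$\|\Pi_2M_\eta^{-1/2}\|_F\prec\sqrt{\nu m},\qquad\|\Pi_2M_\eta^{-1/2}\|\prec1+\sqrt{\nu/\eta}.$$
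The bound on $\Pi_0$ proves the first part of (10) for these $\eta$.

*3) The bilinear term.* Condition on such a $T$. The form $\Gamma(u,b,b')=\sqrt m\,\langle u,\mathcal B(b\,b'^T)\rangle$ is standard Gaussian. Applied to three unit balls, G4 and Markov's inequality give w.h.p. $\|\mathcal B(b\,b'^T)\|\prec\|b\|\|b'\|$ for all $b,b'$. The singular value decomposition of $W$ then gives the second part of (10).

Next, $B_1\Sigma^{-1}B_2=\sum_{i\le r}x_i^{-1}b_i\,b_i'^T$, where $b_i$ is column $i$ of $B_1$ and $b_i'^T$ is row $i$ of $B_2$. For each $i$, apply G4 to the following sets.

| Set | Radius | Width |
|---|---|---|
| Image of the unit ball under $N_\eta^{-1/2}$ | $\le\eta^{-1/2}$ | $\prec\sqrt m$ |
| Values of $b_i$ for $\lvert v\rvert_\eta\le1$ | $\le\eta^{-1/2}$ | $\prec\sqrt m$ |
| Values of $b_i'$ for $\lvert v\rvert_\eta\le1$ | $\prec1+\sqrt{\nu/\eta}$ | $\prec\sqrt{\nu m}$ |

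The widths follow because the image of the unit ball under a matrix has width at most the Frobenius norm of that matrix. Dividing by $\sqrt m$ and summing over $i$ gives
$$\mathbb E_{\mathcal B}\sup_{|v|_\eta\le1}\|N_\eta^{-1/2}\mathcal B(B_1\Sigma^{-1}B_2)\|\prec\frac{\sqrt\nu+\sqrt\eta}{\eta}.$$
Markov's inequality and a union bound prove (11) for all dyadic $\eta\ge1/m$.

*4) Smaller scales.* Let $\eta_*\in[1/m,2/m)$ be dyadic. By G1, w.h.p. $\|T\|\le3$ and $\sigma_{\min}(T)\ge1/(m\log m)$. Then $M_\eta\succeq M_{\eta_*}/(3\log m)$ for all $\eta<\eta_*$, and likewise for $N_\eta$. The factor $(\sqrt\nu+\sqrt\eta)/\eta$ increases as $\eta$ decreases. Hence the estimates at $\eta_*$ imply those at every smaller $\eta$, after $L$ is enlarged by a fixed power of $\log m$. ∎
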